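# The Price of Locality for Stable Transaction Processing in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain has $s$ shards connected by a graph of diameter $D$. An adversary injects transactions with rate $\rho$ and burstiness $b$, and each transaction accesses at most $k$ shards. Known schedulers are stable at rate $\Theta(1/k)$, but their latency bound grows with $D$ even for a transaction between neighboring shards. We ask how much rate must be given up for *locality*: a transaction whose shards are within distance $d$ of its home should finish within time $W(d+bk)$ with probability at least $1-\varepsilon$.

We consider synchronous networks with unit-length edges, transactions that are opaque programs, and an oblivious adversary. On every graph with $D$ large, for $k,b\ge2$, $bk^2\le\sqrt D$, $\varepsilon\le 1/2$ and $(\varepsilon^{-1}\log s)^3\le W\le D^{1/20}$, we show that the optimal rate is
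$$\Theta\!\left(\frac{\varepsilon\log W}{k\log D}\right).$$
A multi-leader scheduler with shared randomness attains this rate. The matching limit holds even for schedulers that know the future, replicate state, or speculate.

We also study the weaker goal that most transactions finish on time. For fixed $k\ge3$, a constant rate is then possible on trees with $W=O(\log^{k-1}D)$, and on some trees this is optimal up to a power of $\log\log D$.

## 1 Introduction

Sharding lets a blockchain process transactions in parallel by distributing its accounts among $s$ groups of nodes, called *shards*. A transaction is generated at a *home shard* and accesses at most $k$ *destination shards*. A scheduler orders conflicting transactions. It is *stable* if its queues stay bounded against every adversary with injection rate $\rho$ and burstiness $b$ [1, 2]. Write $\kappa=\min\{k,\lceil\sqrt s\rceil\}$.

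Adhikari, Busch and Kowalski [2] showed that distance alone does not reduce the stable rate. If a single leader fetches the account states and pre-commits whole batches, the optimal rate $\Theta(1/\kappa)$ is attained on any shard graph $G_s$. However, every transaction then waits for a possibly remote leader. They therefore also give a multi-leader scheduler, built on a hierarchy of clusters that is meant to favor nearby transactions. Its rate is lower by a factor $\log D\log s$, and its latency bound still depends linearly on the largest delay in the network.

This raises a question. Suppose that we insist on the benefit that the hierarchy is meant to bring, namely that each transaction's latency reflects *its own* distance. Is a loss in rate then unavoidable? We show that it is, and we determine its size. At polylogarithmic stretch the factor $\log s$ can be removed, while the factor $\log D$ is necessary up to a doubly logarithmic factor.

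Let $d(T)$ be the largest distance from the home of $T$ to one of its destinations. We call $T$ *timely* if its latency is at most $W(d(T)+b\kappa)$, and we call $W$ the *stretch*. A stable scheduler is *$(W,\varepsilon)$-local* if every transaction is timely with probability at least $1-\varepsilon$.

| | Single leader [2] | Multiple leaders [2] | This work |
|---|---|---|---|
| Injection rate | $\Theta(1/k)$ | $\Omega\big(\frac1{k\log D\log s}\big)$ | $\Theta\big(\frac{\log\log s}{k\log D}\big)$, optimal for this stretch |
| Pending transactions | $O((b+D/k)s)$ | $O((b+D/k)s)$ | $(2b+D/k)s$ |
| Worst-case latency | $O(D+bk)$ | $O((D+bk)\log D\log s)$ | $O\big((D+bk)\frac{\log D}{\log\log s}\big)$ |
| Latency of $T$ with probability $1-\varepsilon$ | as above | as above | $O((d(T)+bk)\log^3 s)$ |
| Needs a common clock, shared randomness and $b$ | no | no | yes |

*Table 1: Comparison for constant $\varepsilon$ and $W=\Theta(\log^3 s)$, in the parameter range of Corollary 12.*

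**Contributions.** All results are in the model of Section 3, which has unit-length edges, opaque transactions and an oblivious adversary. The impossibility results assume that $D$ is large, $k,b\ge2$ and $bk^2\le\sqrt D$.

- We give a multi-leader scheduler in which the levels of the hierarchy share time (Theorem 6). We prove that no scheduler has a better trade-off, up to a constant factor in the rate, when $\varepsilon\le1/2$ and $(\varepsilon^{-1}\log s)^3\le W\le D^{1/20}$. In this range the optimal rate of a $(W,\varepsilon)$-local scheduler is $\Theta\big(\frac{\varepsilon\log W}{k\log D}\big)$ on *every* graph (Theorem 11 and Corollary 12).
- We next ask only that most transactions be timely. If $k\ge2\log W+4$ and $\log D\le W\le 2^{\sqrt{\log D}}$, the rate is still $O\big(\frac{\log W}{k\log D}\big)$ (Theorem 14).
- For fixed $k\ge3$, the weaker goal is attainable at a *constant* rate, with stretch $O(\log^{k-1}D)$ on trees and $O(\log s\log^{k-1}D)$ on all graphs (Theorem 17). Any constant rate requires stretch $\Omega((\log D/\log\log D)^{k-1})$ on some trees, and $\Omega((\log D/\log\log D)^{k-2})$ on every graph (Theorem 14).

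**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the time-sharing scheduler, and Section 5 proves the matching limit. Section 6 treats locality on average. Section 7 concludes.

## 2 Related Work

Adversarial queuing theory [8] was applied to transactional memory in [9] and to sharding in [1, 2]. The limit $O(1/\kappa)$ proved there uses pairwise conflicting transactions and does not involve the graph. The hierarchical scheduler of [1] has rate $\Omega(1/(\kappa d\log^2s))$, where $d$ is the largest distance of *any* transaction. The stateful scheduler of [3] is $O(\kappa\log s+\log^2s)$-competitive for the time needed to finish all pending transactions. None of these results bounds the latency of a short transaction by its own distance when long ones are present. We borrow state fetching and batch pre-commitment from [2, 3], and a coloring bound and a clique construction from [1, 9].

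That distant transactions delay local ones is known in systems work as the convoy effect [18, 19]. Lipton and Sandberg [14] and Attiya and Welch [5] proved that strong consistency forces some operations to wait for a message delay. Nawab et al. [17] proved a round-trip bound on the combined commit latency of two conflicting transactions. Our Lemma 9 rests on the same causality principle. The new step is to add up such delays over many distance scales, which limits the *rate*. Crux [7] obtains polylogarithmic stretch for pairwise interactions in services such as key-value stores. We know of no earlier trade-off between locality and stable rate.

Alternating between a local and a global phase is used in STAR [15], and our first scheduler is a randomized multi-level form of that idea. Our second scheduler hashes transactions into a grid, as in the HyperCube join algorithm [4]. It contracts frequent subsets in a way that recalls the proof of the sunflower lemma [10].

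## 3 Technical Preliminaries

**Shards and Communication.** The shard graph $G_s$ is connected, has unit-length edges, and has diameter $D\ge1$. A message from $x$ to $y$ takes time $\mathrm{dist}(x,y)$. As in [2], each shard acts as one reliable process by means of internal consensus and cluster sending [12, 13], and message sizes are not bounded. A leader needs one time unit to plan a batch, and one time unit to pre-commit any conflict-free set. Our schedulers also use a common clock, shared random bits, and the values of $k$ and $b$. Logarithms are base 2, and $b,W\ge1$ are integers.

**Adversarial Model.** A sequence of transactions is *$(\rho,b)$-admissible* if, in every time interval of length $t$, at most $\rho t+b$ generated transactions access any one shard. The sequence is fixed independently of the scheduler's random bits. As in [3], two transactions *conflict* if they share a destination shard. For our schedulers this is a conservative convention. For the limits, it corresponds to all transactions updating one account per shard.

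The *latency* of $T$ is the time from its generation $g(T)$ until it is committed or aborted at all its destinations. Put $\lambda(T)=d(T)+b\kappa$. Then $T$ is *timely* if its latency is at most $W\lambda(T)$, and *late* otherwise.

**Definition 1.** Consider a scheduler that keeps the number of pending transactions bounded on every $(\rho,b)$-admissible sequence. At rate $\rho$, it is

- *$(W,\varepsilon)$-local* if in every such sequence each transaction is late with probability at most $\varepsilon$;
- *$(W,\varepsilon)$-local on average* if in every finite such sequence the expected fraction of late transactions is at most $\varepsilon$.

**Schedules.** A transaction is an opaque program that reads and updates its destinations. Thus some shard $z(T)$ must run it on its correct inputs at some time $e(T)$. If there are several such runs, we take the first. We say that $T$ *depends on* $U$ if there is a chain $U=T_0,\dots,T_m=T$, with $m\ge0$, in which each transaction conflicts with the next and is serialized before it. Our limits hold for every *schedule*, by which we mean any assignment of $e$ and $z$ with the following properties.

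- **(E1)** $T$ is not committed or aborted before time $e(T)$.
- **(E2)** If $U$ conflicts with $T$ and is serialized before it, then $e(T)\ge e(U)+1$.
- **(E3)** If $T$ depends on $U$, then $e(T)\ge g(U)+\mathrm{dist}(\mathrm{home}(U),z(T))$.

Property (E2) is the cost assumption of [1, 2]. Property (E3) says that the content of $U$ must have time to reach the place where its effect is used. These properties allow locking, pre-commitment, replicated execution and speculation. They also allow advance knowledge of all generation times and access sets. They exclude shortcuts that use the meaning of transactions, such as commutativity.

**Fact 2** ([1, Theorem 1]). No scheduler is stable if $\rho>\max\{2/(k+1),\,2/\lfloor\sqrt{2s}\rfloor\}$.

In particular, stability implies $\rho\le2/k$ whenever $b\ge2$ and $bk^2\le\sqrt D$.

**Shard Clustering.** Let $\beta\ge1$ be a number with the following property. For every integer $\Delta\geq 1$ there is a random *$\Delta$-partition* of the shards into clusters such that:

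- any two shards in a cluster are within distance $\Delta$ in $G_s$;
- each ball of radius $r$ is split with probability at most $\beta r/\Delta$.

Each cluster has a leader. A transaction *lies in* a cluster if its home and all its destinations do.

**Fact 3** ([6, 11]). Every graph admits $\beta=O(\log s)$.

Trees admit $\beta=4$: root the tree and cut all edges whose depth is congruent to a random offset modulo $\lceil\Delta/2\rceil$.

**Sessions.** A *$\Delta$-session* in a cluster of a $\Delta$-partition has four phases, each of length $\Delta$.

1. The shards send their states and the selected transactions to the leader.
2. The leader colors the conflict graph and pre-commits or aborts one color per time unit.
3. The leader sends the results to the destinations and homes.
4. The destinations append the results to their ledgers.

**Lemma 4.** Let $\Delta\ge4b\kappa$. A $\Delta$-session can finish any set of transactions that lie in the cluster and were generated in an interval of length at most $\Delta/(8\kappa\rho)$.

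*Proof.* Each shard is accessed by at most $C\le\Delta/(8\kappa)+b\le3\Delta/(8\kappa)$ of them. We color as in [1]. The transactions with at most $\kappa$ destinations need at most $\kappa C$ colors under greedy coloring. Others exist only if $\kappa=\lceil\sqrt s\rceil$. There are at most $Cs/\kappa\le\kappa C$ of those, and each gets its own color. Phase 2 therefore takes at most $1+3\Delta/4\le\Delta$ time units. Phase 4 suffices because $C\le\Delta$. ∎

## 4 Time-Sharing Scheduler with Multiple Leaders

**High-level Idea.** We use $L$ levels, whose cluster diameters grow by a factor $A$. Each level holds sessions during an $O(\varepsilon/L)$ fraction of the time, with a random phase. A session gives way to any session of a higher level. Every transaction is offered once to every level, and the first session able to process it does so.

**Algorithm Details.** Fix an integer $A\ge2$ and $0<\varepsilon\le1/2$. For $1\le j\le L$, define
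$$L=\lceil\log_A(D+1)\rceil,\qquad M=\lceil4L/\varepsilon\rceil,\qquad \Delta_j=4\min\{b\kappa A^j,\ D+b\kappa\},\qquad P_j=4M\Delta_j .$$
Note that $\Delta_L=4(D+b\kappa)$ and $M\le5L/\varepsilon$.

> **Algorithm 1: TimeSharingScheduler**
>
> 1. For each $j<L$, draw a $\Delta_j$-partition. Level $L$ has a single cluster.
> 2. For each $j$, independently draw a uniform $\xi_j\in\{0,\dots,P_j-1\}$. Plan a level-$j$ session $[t,t+4\Delta_j)$ at every $t\equiv\xi_j\pmod{P_j}$.
> 3. Cancel each planned session that meets a planned session of a higher level.
> 4. At the start $t$ of a remaining level-$j$ session, every level-$j$ cluster runs a $\Delta_j$-session. It processes the unfinished transactions that lie in it and were generated in $[t-P_j,t)$.

### 4.1 Analysis for Algorithm 1

**Lemma 5.** If $\rho\le1/(32\kappa M)$, then every transaction $T$ has latency at most $32MA\beta\lambda(T)/\varepsilon$ with probability at least $1-\varepsilon$.

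*Proof.* We have $P_j\le\Delta_j/(8\kappa\rho)$, so Lemma 4 applies to all sessions. Let $j$ be the least level with $\Delta_j\ge2\beta\lambda(T)/\varepsilon$, or $j=L$ if there is none. Since $\Delta_1\le4A\lambda(T)$ and $\Delta_{i+1}\le A\Delta_i$, we get $\Delta_j\le4A\beta\lambda(T)/\varepsilon$. The probability that $T$ lies in no level-$j$ cluster is at most $\varepsilon/2$.

Fix $\xi_j$, and consider the first level-$j$ session planned to start after $g(T)$. For $i>j$, it meets a level-$i$ session with probability at most $(4\Delta_i+4\Delta_j)/P_i\le2/M$. It is therefore cancelled with probability at most $2L/M\le\varepsilon/2$.

If neither failure occurs, $T$ is finished by the end of this session. Its latency is then at most $P_j+4\Delta_j\le8M\Delta_j$. ∎

**Theorem 6 (Stability and locality).** For every $\rho\le\varepsilon/(160\kappa L)$, Algorithm 1 is $(W,\varepsilon)$-local for all $W\ge160A\beta L/\varepsilon^2$. In every run it provides safety and liveness, has at most $(2b+D/\kappa)s$ pending transactions, and has latency at most $160L(D+b\kappa)/\varepsilon$.

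*Proof.* Locality follows from Lemma 5 and $M\le5L/\varepsilon$.

Level-$L$ sessions are never cancelled and cover all shards. So every latency is at most $8M\Delta_L=32M(D+b\kappa)$. In an interval of that length, at most $D/\kappa+2b$ generated transactions access any one shard. This gives the bound on pending transactions.

The sessions that run are disjoint in time, and the clusters of one level are disjoint. Hence leaders always receive current states, and homes know which transactions are finished. Ordering the transactions by session and then by color is a serialization. ∎

## 5 Limit on the Injection Rate of Local Schedulers

**High-level Idea.** Suppose that two groups of shards at distance $R$ receive one joint transaction every $\theta$ time units. By (E2), executing them occupies an $\Omega(1/\theta)$ fraction of the time windows of length $R$. In each such window, one group is far from the place of execution. By (E3), that group cannot serve much shorter transactions for about $R$ time units. We interleave $L$ distance scales so that these lost periods add up, while the injection rates do not.

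### 5.1 Blocks, Layouts and Shadows

An *$h$-block* is a set of $\binom{h+1}2$ shards, identified with the edges of the complete graph on $h+1$ vertices [1, 9]. A transaction *uses* the block by accessing the $h$ edges at one vertex. Successive users take the vertices in cyclic order.

**Lemma 7.** Any two users of an $h$-block conflict. If their generation times are at least $\theta$ apart, the accesses to the block are $\big(\frac2{\theta(h+1)},2\big)$-admissible.

*Proof.* The edge sets at any two vertices intersect. An interval of length $t$ contains at most $t/\theta+1$ users, so each vertex is taken at most $\frac t{\theta(h+1)}+1$ times. Each edge has two endpoints. ∎

Fix integers $n,\sigma\ge2$, $L\ge1$ and $R_0\ge bk$. Put
$$Q=40\sigma W,\qquad R_j=R_0Q^j .$$
A *layout* is a family of disjoint *sites*, each consisting of $R_0$ shards, indexed by $v\in\{0,\dots,n-1\}^L$. A *$j$-line* is a set of $n$ sites whose indices differ only in coordinate $j$. We require two properties of every $j$-line:

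- distinct sites are at distance at least $8R_j$;
- any two of its shards are within distance $10\sigma R_j-R_0$.

**Lemma 8.** Suppose that $R_{L+1}\le D$. For $\sigma=n$, every graph of diameter $D$ has a layout. For $\sigma=2$ and any $n$, some tree of diameter $D$ has a layout.

*Proof.* For the first claim, number the shards along a shortest path of length $D$. Let site $v$ be the $R_0$ consecutive shards starting at position $10\sum_jv_jR_j$. Since $Q\ge10n$, we have $R_0+10(n-1)\sum_{1\le i<j}R_i\le R_j$ for all $j\ge 1$. So the sites are disjoint and fit on the path. In a $j$-line, distinct sites are at least $10R_j-R_0$ apart, and all distances are at most $10(n-1)R_j+R_0$.

For the second claim, take the complete $n$-ary tree of height $L$. Replace each edge between heights $j-1$ and $j$ by a path of length $5R_j$. Attach a path of $R_0$ shards to each leaf as its site. In a $j$-line, distinct sites are at least $10R_j$ apart, and all distances are at most $12R_j$. The diameter is at most $12R_L\le D$, and extending a longest path makes it exactly $D$. ∎

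In both constructions below, each site $v$ contains a designated block, and *using $v$* means using that block. Each transaction belongs to one $j$-line, which contains its home and destinations, and we call $j$ its *level*. All transactions of a line conflict with each other. A level-$j$ transaction has $\lambda(T)\le10\sigma R_j$. If it is timely, then (E1) and (E3) give
$$0\le e(T)-g(T)\le10\sigma WR_j=R_{j+1}/4. \tag{1}$$

A *$j$-window* is an interval $I=[t,t+R_j)$, where $t$ is a multiple of $R_j$. Fix a schedule, a $j$-line and a $j$-window $I$. Consider the timely transactions of the line that are executed in $I$. By (E2), there are at most $R_j$ of them. Call a site *active* if one of them uses it.

If there are any such transactions, let $T^*$ be the last one. An active site at distance at least $4R_j$ from $z(T^*)$ receives the level-$j$ *shadow* $[t-2R_j,\,t-R_j)$. The sites of the line are $8R_j$ apart, so **all active sites except at most one receive a shadow**.

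**Lemma 9.** (i) Every transaction of level less than $j$ that uses $v$ and is generated in a level-$j$ shadow of $v$ is late. (ii) The shadows of a site are pairwise disjoint.

*Proof.* Let $v$ receive the shadow $J$ from $I=[t,t+R_j)$. Let $T$ be a transaction that makes $v$ active, and note that $T^*$ depends on $T$. Let $U$ be a timely transaction of level $i<j$ that uses $v$. Then $U$ conflicts with $T$. Let $J_U$ be the $i$-window two places before the one containing $e(U)$.

**Case 1: $U$ is serialized after $T$.** Then $e(U)\ge t$. By (1), $g(U)\ge t-R_j/4$. Also, $J_U$ starts no earlier than $t-2R_i$. So both $g(U)$ and $J_U$ come after $J$.

**Case 2: $U$ is serialized before $T$.** Then $T^*$ depends on $U$. The home of $U$ is within $10\sigma R_i\le R_j/4$ of $v$, so it is at least $15R_j/4$ from $z(T^*)$. By (E3) and (1),
$$e(U)\le g(U)+\tfrac14R_j\le e(T^*)-\tfrac{15}4R_j+\tfrac14R_j<t-2R_j .$$
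So both $g(U)$ and $J_U$ come before $J$.

This proves (i). Every shadow of $v$ of level less than $j$ equals $J_U$ for some such $U$. Shadows of $v$ of equal level are distinct windows. This proves (ii). ∎

### 5.2 The Adversary

**Lemma 10.** Let $k,L\ge2$ and $\theta\ge1$ be integers. Take a layout with $n=\sigma=2$ and $R_0=2\theta bk^2$. There is a finite $\big(\frac4{\theta k},2\big)$-admissible sequence with the following property. In every schedule, the fractions $f_j$ of timely level-$j$ transactions satisfy
$$f_2+f_3+\dots+f_L\le10\,\theta\,(1-f_1).$$

*Proof.* Give each site a $\lfloor k/2\rfloor$-block. A transaction of a line uses both of its sites.

*The sequence.* Call the $(L+1)$-window $[0,R_{L+1})$ *live*. For $j=L,\dots,1$, split each live $(j+1)$-window into $j$-windows numbered $0,\dots,Q-1$. Those numbered below $Q/2$ are live. Those numbered $2,\dots,Q/4-1$ are also *loaded*. At each multiple of $\theta$ in the second half of each loaded $j$-window, generate one transaction on every $j$-line.

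The second half of a live window contains no live window of a lower level. So at most one level generates transactions at any time. The lines of one level are disjoint, so each site is used at most once at each multiple of $\theta$. Admissibility follows from Lemma 7.

*Counting shadows.* Let $N_j$ be the number of live $j$-windows. Since $Q\ge80$, at least $2N_j/5$ of them are loaded. So the number of level-$j$ transactions is at least
$$2^{L-1}\cdot\frac{2N_j}5\cdot\frac{R_j}{2\theta}=\frac{2^LN_jR_j}{10\theta}.$$
A line executes at most $R_j$ timely transactions in a $j$-window. If it executes any, both sites are active and at least one receives a shadow. So there are at least $f_j2^LN_j/(10\theta)$ level-$j$ shadows, counted over all sites.

By (1), a timely level-$j$ transaction is executed in the live $(j+1)$-window in which it was generated, in a $j$-window numbered from $2$ to $Q/2-1$. Hence every level-$j$ shadow is a live $j$-window.

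*Counting late transactions.* For $j\ge2$, all live $j$-windows have the same internal structure. Each therefore contains exactly a $1/N_j$ fraction of the level-1 transactions that use a given site $v$. By Lemma 9, the late fraction among these transactions is at least
$$\sum_{j\ge2}\frac{\text{number of level-}j\text{ shadows of }v}{N_j}.$$
The average of this late fraction over the $2^L$ sites is $1-f_1$. The average of the displayed sum is at least $\sum_{j\ge2}f_j/(10\theta)$. ∎

**Theorem 11 (Limit on the rate).** Let $G_s$ be any graph with $D$ larger than an absolute constant. Let $k,b\ge2$, $bk^2\le\sqrt D$, $0<\varepsilon\le1/2$ and $1/\varepsilon\le W\le D^{1/20}$. If a scheduler is $(W,\varepsilon)$-local at rate $\rho$, then
$$\rho=O\!\left(\frac{\varepsilon\log W}{k\log D}\right).$$

*Proof.* Put $\theta=\lceil4/(\rho k)\rceil$. By Fact 2 we have $\theta\le6/(\rho k)$. So it suffices to show that $\theta=\Omega\big(\frac{\log D}{\varepsilon\log W}\big)$, and we may assume $\theta\le\varepsilon^{-1}\log D$.

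Then $R_0=2\theta bk^2\le D^{0.6}$ and $Q=80W\le D^{0.1}$. Choose $L$ by $L+1=\lfloor0.4\log D/\log Q\rfloor$. We get $L\ge3$, $R_{L+1}\le D$ and $L-1=\Omega(\log D/\log W)$.

Run the scheduler on the sequence given by Lemmas 8 and 10. Locality gives $\mathbb E f_j\ge1-\varepsilon$ for all $j$. Taking expectations in Lemma 10 yields $(L-1)(1-\varepsilon)\le10\theta\varepsilon$. Hence $\theta\ge(L-1)/(20\varepsilon)$. ∎

**Corollary 12 (Price of locality).** Under the assumptions of Theorem 11, suppose also that $W\ge(\varepsilon^{-1}\log s)^3$. The supremum of the rates at which a $(W,\varepsilon)$-local scheduler exists is $\Theta\big(\frac{\varepsilon\log W}{k\log D}\big)$, with absolute constants.

*Proof.* Here $\kappa=k$. Apply Theorem 6 with $A=\lceil W^{1/4}\rceil$, so that $L=O(\log D/\log W)$. By Fact 3, $\beta L/\varepsilon^2=O(\varepsilon^{-2}\log^2s)=O(W^{2/3})$. The stretch needed is therefore $O(W^{11/12})$. This is at most $W$, because $W\ge\log^3D$ is large. Theorem 11 gives the matching limit. ∎

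Theorem 11 also explains why Definition 1 allows failures. Suppose that every transaction is always timely for some $W\le D^{1/20}$. Applying the theorem with stretch $\lfloor D^{1/20}\rfloor$ and $\varepsilon=1/\lfloor D^{1/20}\rfloor$ gives $\rho=O(D^{-1/20}/k)$.

## 6 Locality on Average

In Lemma 10, the low levels contain only a small share of the transactions. We now ask whether the loss persists when only the overall fraction of late transactions matters. The answer depends on $k$.

### 6.1 Limits for Locality on Average

Here all levels generate transactions at the same time. Each transaction uses a heavily loaded block that is private to its line. It also uses $\ell$ lightly loaded sites, which are shared between levels.

**Lemma 13.** Let $\ell\ge2$ and $a,c,\theta,L\ge1$ be integers with $a+c\ell\le k$ and $a+1\le(c+1)\ell$. Put $n=4\ell^3L$ and $p=\binom n\ell$, and take a layout with $R_0=p\theta(L+1)bk^2$. There is a finite $\big(\frac2{\theta(a+1)},2\big)$-admissible sequence on which every schedule has a timely fraction of at most
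$$\frac{8\theta}L\,K^{1/\ell},\qquad\text{where }K=\frac{11\sigma W}\theta .$$

*Proof.* Give each site a $c$-block. Give each line a private $a$-block, its *hub*, located in one of its sites. There is room, since a site belongs to $L$ lines. A transaction of a line uses the hub and $\ell$ of the sites.

*The sequence.* Each line independently arranges its $p$ sets of $\ell$ sites in a uniformly random order, indexed by *steps* in $\mathbb Z_p$. Call these sets *candidates*. Discard a candidate if it shares a site with another candidate whose step is at cyclic distance less than $\ell$.

Condition on one candidate, and fix one of its sites. At most $2\ell L$ other candidates can cause a discard through that site. Each contains the site with probability at most $\ell/n$; on the same line this holds because sampling is without replacement. So the discard probability is at most $2\ell^3L/n=1/2$. Fix an outcome in which at least half of all candidates survive.

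At each time $u\theta\in[0,R_{L+1})$, with $u$ an integer, generate the survivors of step $u\bmod p$. Uses of a hub are at least $\theta$ apart, and uses of a site are at least $\ell\theta$ apart. Lemma 7 gives admissibility. The number of transactions is at least $Ln^{L-1}R_{L+1}/(2\theta)$.

*One line and one window.* Fix a $j$-line and a $j$-window with $y>0$ timely executions and $x$ active sites. By (1), these transactions were generated within $11\sigma W$ consecutive $j$-windows. In each of those windows, a given set of $\ell$ sites occurs at most $R_j/(p\theta)$ times. Hence
$$y\le\binom x\ell\frac{11\sigma WR_j}{p\theta}\le K\Big(\frac xn\Big)^{\ell}R_j .$$
Since $y/R_j\le1$, it follows that $y/R_j\le(y/R_j)^{1/\ell}\le K^{1/\ell}x/n$. As $x\ge\ell\ge2$, at least $x/2$ sites receive a shadow. So $y$ is at most $2K^{1/\ell}/n$ times the total length of these shadows.

*Summing.* All shadows lie in $[-2R_L,\frac54R_{L+1})$. By Lemma 9(ii), their total length over all sites is at most $2n^LR_{L+1}$. So at most $4K^{1/\ell}n^{L-1}R_{L+1}$ transactions are timely. Dividing by the number of transactions gives the claim. ∎

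**Theorem 14.** Let $b\ge2$ and $bk^2\le\sqrt D$, with $D$ large. Suppose that a scheduler is $(W,1/2)$-local on average at rate $\rho$.

(a) If $\log D\le W\le2^{\sqrt{\log D}}$ and $k\ge2\log W+4$, then $\rho=O\big(\frac{\log W}{k\log D}\big)$ on every graph.

(b) If $k\ge3$ and $\rho>0$ are fixed, then $W=\Omega\big((\log D/\log\log D)^{k-2}\big)$ on every graph. On some tree of diameter $D$, $W=\Omega\big((\log D/\log\log D)^{k-1}\big)$.

*Proof.* Let $L=\lfloor\log D/(20\log(W\log D))\rfloor$. Suppose that $W\le2^{\sqrt{\log D}}$, $\ell\le2+\sqrt{\log D}$ and $\theta\le L$. The parameters of Lemma 13 then satisfy $p=D^{o(1)}$, $R_0\le D^{1/2+o(1)}$ and $Q\le(W\log D)^4$ for $\sigma\in\{2,n\}$. So $R_{L+1}\le D^{0.7+o(1)}\le D$, and Lemma 8 supplies the layout. Some run of the scheduler has a timely fraction of at least $1/2$. Therefore
$$(L/\theta)^\ell\le16^\ell\cdot11\sigma W/\theta. \tag{2}$$

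(a) Take $\ell=\lceil\log W\rceil+1\le k/2$, $a=\lfloor k/2\rfloor$, $c=\lfloor k/(2\ell)\rfloor$ and $\theta=\lceil4/(\rho k)\rceil\le6/(\rho k)$. Since $L=\Theta(\log D/\log W)$, it suffices to show that $L/\theta=O(1)$. We may assume $\theta\le L$. With $\sigma=n=4\ell^3L$, inequality (2) becomes $(L/\theta)^{\ell-1}\le44\ell^3 16^\ell W$. The claim follows because $W\le2^{\ell-1}$.

(b) We may assume $W\le\log^kD$, so that $L=\Theta(\log D/\log\log D)$. Take $\ell=k-1$, $a=c=1$ and $\theta=\lceil1/\rho\rceil$. Then (2) gives $\sigma W=\Omega(L^{k-1})$. On an arbitrary graph, use $\sigma=n=O(L)$. For the second bound, use the tree with $\sigma=2$ built for $W=\lfloor\gamma(\log D/\log\log D)^{k-1}\rfloor$. For a small enough constant $\gamma>0$, this excludes that stretch, and hence every smaller one. ∎

### 6.2 Packing a Batch into Slots

To reach a constant rate, a level should hold a shard for a time nearly proportional to that shard's *own* load at that level. The following lemma achieves this. For a batch of transactions, let $\deg(x)$ be the number that access shard $x$.

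**Lemma 15.** Let $k\ge3$, let $m\ge1$ be an integer, let $q$ be a power of two, and put $N=2q^{k-1}$. Suppose that $\deg(x)\le mq^{k-1}$ for all $x$. There is a random assignment of the batch to $N$ slots such that:

(i) the transactions that access $x$ always occupy at most $3^k\deg(x)/m+2kq^{k-2}$ slots;

(ii) for each transaction, the expected number of conflicting transactions in its slot is at most $3^km$.

*Proof.* Put $r=k-1$. The *pivot* of $T$ is a destination of largest degree. The *class* of $T$ is the least $u\in\{1,2,4,\dots,q\}$ such that the pivot has degree at most $mu^r$. Class $u$ receives its own $u^r$ slots, named by the words in $[u]^r$. This uses at most $N$ slots. We treat each class separately.

*Tokens.* Initially each shard is a token of weight 1. A transaction holds the tokens of its destinations other than the pivot. It also holds private dummy tokens of weight 1, so that its total weight is $r$. Repeat the following step as long as possible.

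> If a nonempty set $Z$ of tokens, of total weight $w$, is held by more than $mu^{r-w}$ transactions of the class, choose exactly $mu^{r-w}$ of them. In all of these, replace $Z$ by one common new token of weight $w$.

The new token *covers* the shards that the tokens of $Z$ covered, where a shard's own token covers that shard. Tokens never gain holders, so a new token is never replaced on its own. Thus, after a position in a transaction has been replaced once, each further replacement raises the weight of its token. Each position is therefore replaced at most $r$ times, and the process ends.

Now each token of weight $w$ independently draws a uniform word in $[u]^w$. The slot of a transaction is the concatenation of the words of its tokens, in an order fixed in advance.

*Proof of (i).* The final holders of a token of weight $w$ occupy at most $ru^{r-w}$ slots, since their slot names contain its word. A transaction that accesses $x$ is of one of three kinds.

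- It has pivot $x$. All such transactions have one class $u$, and $u^r\le1+2^r\deg(x)/m$.
- It still holds the token $x$. Over all classes, these occupy at most $\sum_uru^{r-1}\le2rq^{r-1}$ slots.
- It holds a new token that covers $x$. Such a token accounts for at most $r/m$ slots per holder at its creation. A transaction receives at most $r$ new tokens that cover $x$. These occupy at most $r^2\deg(x)/m$ slots.

Adding the three bounds gives (i).

*Proof of (ii).* Let $T'\ne T$ have the same class as $T$. Suppose that their common tokens form the set $Z$, of weight $w$. The other tokens of $T'$ are independent of those of $T$, so the two slots coincide with probability at most $u^{-(r-w)}$.

There are fewer than $2^r$ nonempty choices of $Z$. Each is held by at most $mu^{r-w}$ transactions, so each contributes at most $m$ to the expectation. By the choice of the pivot, $T$ conflicts with at most $kmu^r$ transactions. So $Z=\emptyset$ contributes at most $km$. The total is at most $(2^r+k)m\le3^km$. ∎

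### 6.3 Slot-Packing Scheduler

Fix $k\ge3$ and $0<\varepsilon\le1/2$. Let $L=\lceil\log(D+1)\rceil$ and $M=\lceil2k3^k/\varepsilon\rceil$. Let $q$ be the least power of two with $q\ge k^2LM$, and let $N=2q^{k-1}$. For $1\le j\le L$, put
$$m_j=M\lceil\beta\rceil2^jb\kappa,\qquad\Delta_j=Mm_j,\qquad F_j=4N\Delta_j .$$

Starting from time 0, level $j$ divides time into *frames* of length $F_j$. Each frame has $N$ *slots* of length $4\Delta_j$. Slots of different levels are nested or disjoint, and the same holds for frames.

The level of $T$ is now the least $j\ge1$ with $\lambda(T)\le2^jb\kappa$. A transaction generated in frame $i$ of its level is *due* in frame $i+2$. All random choices below are independent.

> **Algorithm 2: SlotPackingScheduler**
>
> 1. Draw a $\Delta_j$-partition for each level $j$.
> 2. *Planning.* During the frame before a level-$j$ frame $\Phi$, each leader collects the level-$j$ transactions that lie in its cluster and are due in $\Phi$. It assigns them to the slots of $\Phi$ by Lemma 15 with $m=m_j$, and applies a uniform cyclic shift to the slots. It tells each shard to *reserve* the slots that contain a transaction accessing it.
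> 3. *Execution.* Each level-$j$ slot is a $\Delta_j$-session. A shard sends its state exactly when it has reserved the slot, has reserved no higher-level slot containing it, and the slot meets no fallback session. The leader processes those transactions of the slot whose states have all arrived and which have fewer than $\Delta_j/2$ conflicts in the slot.
> 4. *Fallback.* With period $P=4MF_L$ and a uniform offset, all shards run an $F_L$-session as one cluster. The session at time $t$ processes the unfinished transactions generated in $[t-2P,t-P)$.

### 6.4 Analysis for Algorithm 2

Assume that $\rho\le1/(16M^2)$. Both $2\rho F_j$ and $b$ are then at most $Nm_j/(2M)$. So
$$2\rho F_j+b\le Nm_j/M\le m_jq^{k-1}. \tag{3}$$
In particular, every batch satisfies the hypothesis of Lemma 15.

Call a transaction *blocked* if one of its destinations has reserved a higher-level slot that contains the transaction's slot.

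**Lemma 16.** In a finite admissible sequence $\mathcal T$, the expected number of blocked transactions is at most $(k3^k+1)|\mathcal T|/M$.

*Proof.* Fix a shard $x$ and a level-$i$ frame $\Phi$. Let $\nu(x,\Phi)$ count the level-$i$ transactions that access $x$ and are due in $\Phi$. By Lemma 15(i) and the cyclic shift, $x$ reserves a given slot of $\Phi$ with probability at most
$$\frac{3^k\nu(x,\Phi)}{Nm_i}+\frac kq. \tag{4}$$
The slots of lower-level transactions are independent of this shift. So (4) also bounds the probability that $x$ blocks, at level $i$, a given lower-level transaction that is due inside $\Phi$.

The lower-level transactions due inside $\Phi$ were generated in an interval of length $2F_i$. By (3), at most $Nm_i/M$ of them access $x$. The first term of (4) therefore contributes at most
$$\sum_{x,\Phi}\frac{3^k\nu(x,\Phi)}M\le\frac{k3^k|\mathcal T|}M,$$
where the sum runs over the frames of all levels. Each transaction has at most $k$ destinations and fewer than $L$ higher levels. So the second term contributes at most $k^2L|\mathcal T|/q\le|\mathcal T|/M$. ∎

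**Theorem 17 (Constant rate).** Fix $k\ge3$ and $0<\varepsilon\le1/2$. At the rate $\rho=1/(16M^2)$, which depends only on $k$ and $\varepsilon$, Algorithm 2 provides safety and liveness. It is $(W,\varepsilon)$-local on average with $W=O(\beta\log^{k-1}(D+1))$.

*Proof.* The slots and fallback sessions in which a shard sends its state are pairwise disjoint. The transactions processed in a slot need at most $\Delta_j/2$ colors, so the slot is long enough. Since $3F_L\le P$, a fallback session sees only transactions whose due frames have ended. Safety follows as in Theorem 6.

We have $F_L\ge4(D+b\kappa)$. Since $M\ge2\kappa$, we also have $P\le F_L/(8\kappa\rho)$. So Lemma 4 applies to the fallback sessions. Every latency is therefore at most $3P$, which gives liveness and stability.

A level-$j$ transaction is processed in its due frame unless one of the following occurs.

- It lies in no cluster. This has probability at most $\beta2^jb\kappa/\Delta_j\le1/M$.
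- It has at least $\Delta_j/2$ conflicts in its slot. By Lemma 15(ii) and Markov's inequality, this has probability at most $2\cdot3^k/M$.
- Its slot meets a fallback session. This has probability at most $2/M$.
- It is blocked.

By Lemma 16, the expected fraction of transactions affected is at most $(4+(k+2)3^k)/M\le2k3^k/M\le\varepsilon$. Since $2^jb\kappa\le2\lambda(T)$, every other transaction has latency at most
$$3F_j\le48M^2\lceil\beta\rceil q^{k-1}\lambda(T).$$
Finally, $q<2k^2LM=O(\log(D+1))$. ∎

## 7 Conclusions

In the range of Corollary 12, giving each transaction a latency that reflects its own distance lowers the stable rate by a factor $\Theta(\log D/(\varepsilon\log W))$ on every shard graph. If only most transactions must be timely, a fixed $k\ge3$ permits a constant rate. The stretch this requires on worst-case trees is $(\log D)^{k-1-o(1)}$.

Our schedulers rely on a common clock, shared randomness and knowledge of $b$, and both keep a global leader as a fallback. It remains open whether an event-driven scheduler in the style of [2] can attain the same trade-off. For locality on average, we have also not determined whether the exponent on a path is $k-2$, $k-1$, or in between.
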